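# A short existence proof for state-dependent sweeping processes with compact subsmooth moving sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the existence theorem of Aissous, Nacry and Nguyen for a mixed state-dependent sweeping process in an arbitrary Hilbert space. As in their work, the moving set is bounded and equi-uniformly subsmooth, and has relatively compact range on an explicit bounded set of states. It is Lipschitz in the state, with constant less than one in the first state variable. The main simplification is to compare the catching-up iterates with their own weak limit. Lipschitz and absolutely continuous time dependence are treated together.

*2020 Mathematics Subject Classification.* Primary 34A60; Secondary 49J52.

*Key words and phrases.* Sweeping process, subsmooth set, catching-up algorithm, weak convergence.

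## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and $I=[T_0,T]$ with $T_0<T$. We look for a pair $(u,q):I\to\mathcal H^2$ such that

$$
(\mathcal{SP})\quad
\begin{cases}
-\dot u(t)\in N\big(C(t,u(t),q(t));u(t)\big)+G(t,u(t),q(t)) & \text{a.e. } t\in I,\\
-\dot q(t)\in N(Q;q(t))+f(t,u(t)) & \text{a.e. } t\in I,\\
u(t)\in C(t,u(t),q(t)),\quad q(t)\in Q & \text{for all } t\in I,\\
u(T_0)=u_0,\quad q(T_0)=q_0.
\end{cases}
$$

The set $Q$ is closed and convex, whereas the moving set $C$ need not be convex. This system, introduced by F. Nacry, J. Noel and L. Thibault [13] for prox-regular sets, contains state-dependent versions of two classical problems: the sweeping process of J.J. Moreau [11, 12] and the second order process of C. Castaing [3].

M. Aissous, F. Nacry and V.A.T. Nguyen solved $(\mathcal{SP})$ for bounded subsmooth sets under a compactness assumption [1, Theorems 3.2 and 4.1]. They interpolate a catching-up scheme and obtain convergence of the first component from compactness. For the second component, where no compactness is available, they compare two discretizations and prove a Cauchy property with Gronwall's lemma. They identify the limit through the Clarke subdifferential of the distance function and an upper semicontinuity result for it [15, Proposition 10.4]. A change of time then extends the theorem from Lipschitz to absolutely continuous motions.

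Related problems have been treated by a Galerkin-like method in separable spaces [10], by approximate projections for state-independent sets [6], and by Schauder's theorem for prox-regular sets [7]. To our knowledge, these results do not cover $(\mathcal{SP})$ under the assumptions of [1].

Our purpose is to prove both theorems of [1] by one shorter argument. We keep the discrete scheme and change the convergence analysis in three ways.

- We define the candidate solution first, as a weak limit of step functions. Its component $q$ takes values in $Q$, so these values are fixed by the projection onto $Q$. The nonexpansiveness of that projection then turns weak convergence into strong convergence. No interpolation, Cauchy estimate or Gronwall lemma is needed, and continuity of $f(t,\cdot)$ can replace its Lipschitz property.
- We pass to the limit in the inequality that defines subsmoothness. This produces a Fréchet normal directly, without any subdifferential or regularity theorem.
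- We adapt the partition to the motion of $C$, so the absolutely continuous case needs no second proof.

Several ingredients are borrowed. The scheme and its increment estimate (Step 1 below) come from [1], in the line of T. Haddad [8] and of T. Haddad, J. Noel and L. Thibault [9]. The use of Mazur's lemma is classical and also appears in [1]. Taking limits in the subsmoothness inequality is the computation behind the known stability results (see [6, Lemma 2]). Adapted partitions are a discrete form of Moreau's change of time [11] and are usual for problems with bounded variation (see, e.g., [5]). Testing approximations against their weak limit is a familiar device from the theory of monotone operators.

Section 2 contains the definitions and one elementary lemma. The theorem is proved in Section 3, and Section 4 specializes it to first and second order processes.

## 2. Notation and preliminaries

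We write $\mathbb B$ for the closed unit ball of $\mathcal H$, $\rightharpoonup$ for weak convergence and $\operatorname{haus}$ for the Hausdorff distance. For a nonempty set $S\subset\mathcal H$, the distance from $p$ to $S$ is $d(p,S)$, the set of nearest points is $\operatorname{Proj}_S(p)$, and the support function is $\sigma(w,S):=\sup_{x\in S}\langle x,w\rangle$. A multimapping $F$ is *scalarly upper semicontinuous* if $\sigma(w,F(\cdot))$ is upper semicontinuous for each $w\in\mathcal H$. Measurability and integrals are understood in the sense of Bochner [4].

### 2.1. Normals and subsmooth sets

Let $S\subset\mathcal H$ be closed and $x\in S$. A vector $\zeta$ belongs to the *Fréchet normal cone* $N^F(S;x)$ if, for each $\varepsilon>0$, one has $\langle\zeta,x'-x\rangle\le\varepsilon\|x'-x\|$ for all $x'\in S$ close enough to $x$. This cone is contained in the Clarke normal cone $N^C(S;x)$.

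If $x\in\operatorname{Proj}_S(p)$ and $x'\in S$, expanding $\|p-x\|^2\le\|p-x'\|^2$ gives $\langle p-x,x'-x\rangle\le\frac12\|x'-x\|^2$. Hence

$$
p-x\in N^F(S;x)\subset N^C(S;x)\quad\text{whenever } x\in\operatorname{Proj}_S(p). \tag{2.1}
$$

If $S$ is also convex, the nearest point $\operatorname{proj}_S(p)$ exists and is unique, the mapping $\operatorname{proj}_S$ is nonexpansive, and

$$
\langle p-\operatorname{proj}_S(p),\,y-\operatorname{proj}_S(p)\rangle\le0\quad\text{for all } y\in S. \tag{2.2}
$$

Subsmooth sets are due to D. Aussel, A. Daniilidis and L. Thibault [2]. We need only the definition.

**Definition 2.1.** A family of nonempty closed subsets of $\mathcal H$ is *equi-uniformly subsmooth* if to each $\varepsilon>0$ there corresponds $\delta>0$ such that

$$
\langle\zeta,x'-x\rangle\le\varepsilon\|\zeta\|\,\|x'-x\|
$$

whenever $S$ belongs to the family, $x,x'\in S$, $\|x'-x\|<\delta$ and $\zeta\in N^C(S;x)$.

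### 2.2. Weak limits

**Lemma 2.2.** *Let $\mu$ be a finite measure on $I$. Suppose that $\varphi_n\rightharpoonup\varphi$ in $L^2(I,\mathcal H,\mu)$ and that $\|\varphi_n(t)\|\le R$ for all $n$ and $t$. Then, for every $t$ outside a single $\mu$-null set, $\|\varphi(t)\|\le R$ and*

$$
\langle\varphi(t),w\rangle\le\limsup_{n\to\infty}\langle\varphi_n(t),w_n\rangle\quad\text{whenever } w_n\to w \text{ in } \mathcal H. \tag{2.3}
$$

*Proof.* By Mazur's lemma, there are convex combinations $\psi_j$ of $\{\varphi_n:n\ge j\}$ with $\|\psi_j-\varphi\|_{L^2}\le2^{-j}$. Thus $\psi_j(t)\to\varphi(t)$ for $\mu$-almost every $t$. At such a point, let $j\to\infty$ in the inequalities

$$
\|\psi_j(t)\|\le R\quad\text{and}\quad\langle\psi_j(t),w\rangle\le\sup_{n\ge j}\langle\varphi_n(t),w\rangle,
$$

and use $|\langle\varphi_n(t),w_n-w\rangle|\le R\|w_n-w\|\to0$. $\square$

## 3. The mixed sweeping process in the Lipschitz and absolutely continuous settings

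The following statement contains Theorems 3.2 and 4.1 of [1], the former corresponding to $v(t)=Kt$. Its assumptions are slightly weaker: $f(t,\cdot)$ is only continuous, and the radius $\kappa$ is no larger than in [1]. Since the conclusion holds with the Fréchet normal cone, it also holds with the Clarke one.

**Theorem 3.1.** *Consider $C,G:I\times\mathcal H^2\rightrightarrows\mathcal H$, $f:I\times\mathcal H\to\mathcal H$, a closed convex set $Q\subset\mathcal H$, and initial data with $q_0\in Q$ and $u_0\in C(T_0,u_0,q_0)$. Given reals $\rho>0$, $\alpha,\beta,L'\ge0$ and $L\in[0,1[$, put*

$$
\kappa:=\|q_0\|+\beta(1+\rho)(T-T_0),\qquad W:=\rho\mathbb B\times(Q\cap\kappa\mathbb B).
$$

*Suppose that:*

(i) *the values of $C$ lie in $\rho\mathbb B$ and form an equi-uniformly subsmooth family;*

(ii) *on $I\times\rho\mathbb B$, the mapping $f$ is measurable in $t$, continuous in $x$, and satisfies $\|f(t,x)\|\le\beta(1+\|x\|)$;*

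(iii) *$C(I\times W)$ is relatively compact;*

(iv) *for some absolutely continuous $v:I\to\mathbb R$ and all $(t,x,y),(t',x',y')\in I\times W$,*

$$
\operatorname{haus}\big(C(t,x,y),C(t',x',y')\big)\le|v(t)-v(t')|+L\|x-x'\|+L'\|y-y'\|;
$$

(v) *$G$ has nonempty closed convex values, each $G(t,\cdot,\cdot)$ is scalarly upper semicontinuous, and on $I\times W$ the mapping $g(t,x,y):=\operatorname{proj}_{G(t,x,y)}(0)$ is measurable in $t$ and satisfies $\|g(t,x,y)\|\le\alpha(1+\|x\|+\|y\|)$.*

*Then $(\mathcal{SP})$ has a solution: there are absolutely continuous mappings $u,q:I\to\mathcal H$ and an integrable mapping $z:I\to\mathcal H$ such that*

(a) *$u(T_0)=u_0$, $q(T_0)=q_0$, and $(u(t),q(t))\in C(t,u(t),q(t))\times Q$ for all $t\in I$;*

(b) *$\dot q(t)+f(t,u(t))\in-N^F(Q;q(t))$ for almost every $t\in I$;*

(c) *$z(t)\in G(t,u(t),q(t))$ and $\dot u(t)+z(t)\in-N^F\big(C(t,u(t),q(t));u(t)\big)$ for almost every $t\in I$.*

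*If $v$ is Lipschitz, then $u$ and $q$ can be taken Lipschitz.*

*Proof.* Let $m:=1+|\dot v|$, with $m:=1$ where $\dot v$ does not exist, and let $d\mu:=m\,dt$. This finite measure has the same null sets as Lebesgue measure. Put

$$
c:=\max\{\beta(1+\rho),\,\alpha(1+\rho+\kappa)\},\qquad M:=\frac{1+2c+L'c}{1-L},\qquad R:=M+c.
$$

The constant $c$ bounds $f$ on $I\times\rho\mathbb B$ and $g$ on $I\times W$.

**Step 1. The discrete scheme.**

Fix $n\ge1$ and set $h:=\mu(I)/n$. Choose $T_0=t_0<\dots<t_n=T$ so that each interval $I_k:=[t_k,t_{k+1}[$ has $\mu$-measure $h$, and add the point $T$ to $I_{n-1}$. Then

$$
t_{k+1}-t_k\le h\quad\text{and}\quad|v(t_{k+1})-v(t)|\le h\quad\text{for } t\in I_k.
$$

We omit the index $n$ from $h$, the partition and the iterates. Start from $(x_{-1},y_{-1})=(x_0,y_0):=(u_0,q_0)\in W$. With $C_k:=C(t_k,x_{k-1},y_{k-1})$, choose for $0\le k<n$

$$
x_{k+1}\in\operatorname{Proj}_{C_{k+1}}\Big(x_k-\int_{I_k}g(s,x_k,y_k)\,ds\Big),\qquad
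y_{k+1}:=\operatorname{proj}_Q\Big(y_k-\int_{I_k}f(s,x_k)\,ds\Big).
$$

These points exist and stay in $W$. Indeed, suppose that this holds up to index $k$. The set $C_{k+1}$ is nonempty and compact by (i) and (iii), so $x_{k+1}$ exists and lies in $\rho\mathbb B$. Since $y_k=\operatorname{proj}_Q(y_k)$, nonexpansiveness gives

$$
\|y_{k+1}-y_k\|\le\beta(1+\rho)(t_{k+1}-t_k)\le ch. \tag{3.1}
$$

Summing the first inequality over the steps made so far yields $\|y_{k+1}\|\le\kappa$.

As $x_k\in C_k$, assumption (iv) and (3.1) give

$$
\|x_{k+1}-x_k\|\le2ch+d(x_k,C_{k+1})\le(1+2c+L'c)h+L\|x_k-x_{k-1}\|.
$$

Since $x_0=x_{-1}$ and $1+2c+L'c=(1-L)M$, it follows by induction that

$$
\|x_{k+1}-x_k\|\le Mh. \tag{3.2}
$$

**Step 2. The weak limit.**

For $t\in I_k$, define

$$
u_n(t):=x_k,\qquad z_n(t):=g(t,x_k,y_k),\qquad \xi_n(t):=\frac1h\Big(x_k-\int_{I_k}z_n\,ds-x_{k+1}\Big),
$$

$$
q_n(t):=y_k,\qquad f_n(t):=f(t,x_k),\qquad \eta_n(t):=\frac1h\Big(y_k-\int_{I_k}f_n\,ds-y_{k+1}\Big).
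$$

The mappings $z_n,f_n,\xi_n,\eta_n$ are measurable, and they are bounded by $R$ in view of (3.1) and (3.2). Because $m$ has integral $h$ on each interval of the partition, telescoping gives, for $t\in I_k$,

$$
u_n(t)=u_0-\int_{T_0}^{t_k}(m\xi_n+z_n)\,ds,\qquad q_n(t)=q_0-\int_{T_0}^{t_k}(m\eta_n+f_n)\,ds. \tag{3.3}
$$

Replacing $t_k$ by $t$ changes each integral by at most $2Rh$ in norm.

Along a subsequence, $\xi_n$, $\eta_n$ and $z_n$ converge weakly in the Hilbert space $L^2(I,\mathcal H,\mu)$, say to $\xi$, $\eta$ and $z$. All limits below are taken along this subsequence. Since $m\ge1$, the linear maps $\varphi\mapsto\int_{T_0}^t m\varphi\,ds$ and $\varphi\mapsto\int_{T_0}^t\varphi\,ds$ are bounded from that space to $\mathcal H$. Hence, for every $t\in I$,

$$
u_n(t)\rightharpoonup u(t):=u_0-\int_{T_0}^t(m\xi+z)\,ds. \tag{3.4}
$$

The points $u_n(t)$ lie in the relatively compact set $C(I\times W)$, so this convergence holds in norm. By (ii), $f_n(t)\to f(t,u(t))$ for every $t$. In particular, $f(\cdot,u(\cdot))$ is measurable and bounded by $c$. Dominated convergence and (3.3) now give, for every $t\in I$,

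$$
q_n(t)\rightharpoonup q(t):=q_0-\int_{T_0}^t\big(m(s)\eta(s)+f(s,u(s))\big)\,ds. \tag{3.5}
$$

Closed convex sets are weakly closed, so $(u(t),q(t))\in W$.

By (3.4), (3.5) and the bound in Lemma 2.2, the mappings $u$ and $q$ are absolutely continuous, start at $u_0$ and $q_0$, and satisfy $\|\dot u\|,\|\dot q\|\le2Rm$ almost everywhere. They are therefore Lipschitz if $v$ is.

**Step 3. Strong convergence of $(q_n)$.**

Put $d_k:=y_k-q(t_k)$ and $r_n:=f_n+\dot q$, so that $d_0=0$ and $\|r_n\|\le3Rm$ almost everywhere. The point $q(t_{k+1})$ belongs to $Q$, hence is fixed by $\operatorname{proj}_Q$. By nonexpansiveness,

$$
\|d_{k+1}\|\le\Big\|y_k-\int_{I_k}f_n\,ds-q(t_{k+1})\Big\|=\Big\|d_k-\int_{I_k}r_n\,ds\Big\|.
$$

Squaring, we get

$$
\|d_{k+1}\|^2\le\|d_k\|^2+2\int_{I_k}|\langle r_n(s),d_k\rangle|\,ds+9R^2h^2.
$$

Let $e_n$ be the step function equal to $d_k$ on $I_k$. Summing these inequalities and using $nh=\mu(I)$, we obtain

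$$
\sup_{t\in I}\|e_n(t)\|^2\le2\int_I|\langle r_n(s),e_n(s)\rangle|\,ds+9R^2\mu(I)\,h. \tag{3.6}
$$

The function $e_n$ differs from $q_n-q$ by at most $2Rh$, so $e_n(s)\rightharpoonup0$ for every $s$ by (3.5). On the other hand, $r_n(s)$ converges in norm for almost every $s$ by Step 2. The integrand in (3.6) thus tends to $0$ almost everywhere. It is dominated by $6\kappa Rm$, because $\|e_n\|\le2\kappa$. Hence the right-hand side of (3.6) tends to $0$, and $q_n(t)\to q(t)$ in norm for every $t\in I$.

**Step 4. The pair $(u,q)$ solves $(\mathcal{SP})$.**

Fix $t\in I$. For each $n$, take the index $k$ with $t\in I_k$ and write

$$
u_n^+:=x_{k+1},\qquad q_n^+:=y_{k+1},\qquad S_n:=C(t_{k+1},u_n(t),q_n(t)),\qquad S:=C(t,u(t),q(t)).
$$

By (3.1), (3.2) and Steps 2 and 3, we have $u_n^+\to u(t)$ and $q_n^+\to q(t)$. By (iv), $\operatorname{haus}(S_n,S)\to0$. Since $u_n^+\in S_n$ and $S$ is closed, $u(t)\in S$. This completes the proof of (a).

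For almost every $t$, the inequality (2.3) holds for each of $(\xi_n)$, $(\eta_n)$ and $(z_n)$, and

$$
\dot u(t)+z(t)=-m(t)\xi(t),\qquad\dot q(t)+f(t,u(t))=-m(t)\eta(t). \tag{3.7}
$$

Fix such a $t$. For every $y\in Q$, (2.3) and (2.2) give

$$
\langle\eta(t),y-q(t)\rangle\le\limsup_n\langle\eta_n(t),y-q_n^+\rangle\le0.
$$

Thus $\eta(t)\in N^F(Q;q(t))$, and (b) follows from (3.7).

For every $w\in\mathcal H$, (2.3) and (v) give

$$
\langle z(t),w\rangle\le\limsup_n\sigma\big(w,G(t,u_n(t),q_n(t))\big)\le\sigma\big(w,G(t,u(t),q(t))\big).
$$

The set $G(t,u(t),q(t))$ is closed and convex, so it contains $z(t)$ by the separation theorem.

Finally, let $\varepsilon>0$ and take $\delta$ from Definition 2.1. Let $p\in S$ with $\|p-u(t)\|<\delta$. Since $\operatorname{haus}(S_n,S)\to0$, there are $p_n\in S_n$ with $p_n\to p$, and then $\|p_n-u_n^+\|<\delta$ for large $n$. By (2.1), $\xi_n(t)\in N^C(S_n;u_n^+)$. Therefore (2.3) and Definition 2.1 give

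$$
\langle\xi(t),p-u(t)\rangle\le\limsup_n\langle\xi_n(t),p_n-u_n^+\rangle\le\varepsilon R\,\|p-u(t)\|.
$$

As $\varepsilon$ is arbitrary, $\xi(t)\in N^F(S;u(t))$. Together with (3.7), this proves (c). $\square$

**Remark 3.2.** The proof never uses that $g$ has minimal norm. Any selection of $G$ that is bounded on $I\times W$ and measurable in $t$ would serve.

## 4. First and second order sweeping processes

As in [1, 13], the choices $Q=\{0\}$ and $Q=\mathcal H$ give the two classical problems. The reduction of the second order problem to a first order system goes back to J. Noel [14] and M. Yarou [16].

**Corollary 4.1.** *Let $D,P:I\times\mathcal H\rightrightarrows\mathcal H$ and $u_0\in D(T_0,u_0)$. Suppose that $C(t,x,y):=D(t,x)$ and $G(t,x,y):=P(t,x)$ satisfy assumptions (i) and (iii)–(v) of Theorem 3.1 with $W=\rho\mathbb B\times\{0\}$. Then there is an absolutely continuous $u:I\to\mathcal H$ with $u(T_0)=u_0$, $u(t)\in D(t,u(t))$ for all $t\in I$, and*

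$$
-\dot u(t)\in N^F\big(D(t,u(t));u(t)\big)+P(t,u(t))\quad\text{a.e. } t\in I.
$$

*Proof.* Take $Q=\{0\}$, $q_0=0$, $f=0$ and $\beta=0$ in Theorem 3.1. $\square$

**Corollary 4.2.** *Let $D:I\times\mathcal H\rightrightarrows\mathcal H$, $G:I\times\mathcal H^2\rightrightarrows\mathcal H$, $q_0\in\mathcal H$ and $u_0\in D(T_0,q_0)$. Suppose that $C(t,x,y):=D(t,y)$ and $G$ satisfy assumptions (i) and (iii)–(v) of Theorem 3.1 with $W=\rho\mathbb B\times\kappa\mathbb B$, where $\kappa=\|q_0\|+(1+\rho)(T-T_0)$. Then there is a differentiable $q:I\to\mathcal H$ with absolutely continuous derivative such that $q(T_0)=q_0$, $\dot q(T_0)=u_0$, $\dot q(t)\in D(t,q(t))$ for all $t\in I$, and*

$$
-\ddot q(t)\in N^F\big(D(t,q(t));\dot q(t)\big)+G(t,\dot q(t),q(t))\quad\text{a.e. } t\in I.
$$

*Proof.* Take $Q=\mathcal H$, $f(t,x)=-x$ and $\beta=1$ in Theorem 3.1. Property (b) says that $\dot q=u$ almost everywhere. Thus $q(t)=q_0+\int_{T_0}^tu\,ds$, and $\dot q=u$ everywhere because $u$ is continuous. Properties (a) and (c) give the remaining assertions. $\square$
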